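# How the Local Linear Rate of ADMM on Nondegenerate Quadratic Programs Depends on Slack Variables and on the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a convex quadratic program with a unique, strictly complementary primal-dual solution, the Alternating Direction Method of Multipliers (ADMM) ends in a linear regime governed by the spectral radius $\sigma$ of one matrix. We determine how far $\sigma$ can move when the same program is set up differently. In $n$ variables, writing upper bounds with slack variables turns a gap $\delta=1-\sigma$ into a gap of at least $\delta^2/(100n^2)$. For $n\ge41$ and $\delta\le1/2$, one redundant bound can force a gap of at most $512\delta^2/n^2$ for every choice of penalty and relaxation. We also find, for each $n\ge2$, the exact worst-case ratio between the rates $-\log\sigma$ at two penalties. Unless the matrix is zero, the rate is a Green potential as a function of the penalty, and every continuous potential of this kind is a locally uniform limit of multiples of rates.

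**Keywords:** ADMM, quadratic programming, slack variables, penalty parameter.

**AMS Classification:** 65K05, 90C20, 15A18.

## 1 Introduction

ADMM is a standard method for large convex problems in statistics, signal processing and control [5]. Its speed depends on how the constraints are written and on a penalty parameter $\rho>0$. We study both choices for the quadratic program (QP)

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t. } Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite and $A$ has full row rank. The case $Q=0$ is a linear program (LP). We call a program *nondegenerate* if its solution and multipliers are unique and every active bound has a nonzero multiplier.

Boley [4] proved that on a nondegenerate program ADMM eventually follows a fixed linear recurrence with spectral radius $\sigma<1$. For an LP he showed that $\sigma$ does not depend on $\rho$. He also pointed out that an upper bound on a variable can be enforced either in the projection step or through a slack variable, and he left the comparison of the two methods open.

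Later work identified the polyhedral rate as the cosine of an angle between subspaces [2, 14], and extended the local theory to partly smooth and degenerate problems [8, 14]. Penalties are usually chosen by optimizing a bound on the rate, or an exact formula for a special class of problems [11, 16, 18]. For linear problems, Lorenz and Tran-Dinh [15] remark on the complicated dependence of the eigenvalues on the step size, and Song et al. [20] minimize $\sigma$ numerically. Schwan, Lew and Plancher [19] move the slacks of soft constraints into the projection step to reduce the size of the linear system.

We compare the exact local rates of two versions of ADMM on one nondegenerate program. We know of no earlier sharp comparison of this kind. The results are as follows.

- **Slack variables.** For an LP, slacks shrink the gap $\delta=1-\sigma$ by at most a constant factor. For a QP the worst case is of order $\delta^2/n^2$. In particular, one redundant bound can move $\sigma$ from $1/2$ to $1-O(n^{-2})$, and retuning does not repair the loss (Theorems 5 and 6).
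- **Two values of the penalty.** If two penalties differ by a factor $t$, the rates $R=-\log\sigma$ differ by a factor of at most $\coth(\frac1n\operatorname{arcoth}t)$. This is best possible for all $n\ge2$ and $t>1$ (Theorem 7).
- **All values of the penalty.** Outside a trivial case, $R(\rho)=\int\log\left|\frac{\rho+s}{\rho-s}\right|d\nu(s)$ for a positive measure $\nu$ on $(0,\infty)$. Up to scaling and approximation, every continuous function of this form occurs (Theorem 9).
- **Separate penalties.** If one group of variables has its own penalty, then on a compact interval of that penalty every positive continuous function occurs, again up to scaling and approximation (Theorem 11).

All of these concern the final regime. They say nothing about the number of passes needed to reach it.

The proofs borrow the subharmonicity of the spectral radius [21], the spectral Schwarz lemma [3, 12, 17], a resolvent estimate and its extremal matrix from Davies and Simon [7], and Foster's partial fractions [10]. The examples use two familiar features of damped oscillators. Optimal damping tends to merge eigenvalues [6, 13], and a single damper leaves an undamped mode when two natural frequencies coincide.

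Norms are Euclidean, $\sigma(\cdot)$ is the spectral radius, and $\mathbf 1$ is a vector of ones. We write $a(L)$ for the smallest real part of an eigenvalue of $L$.

Section 2 recalls the final regime, and section 3 builds the programs used in our constructions. Section 4 treats slack variables, and sections 5 and 6 treat the penalty. Two explicit examples follow in section 7, and section 8 concludes.

## 2 The Final Regime

We use the splitting of [4, 5].

> **Algorithm 1: One Pass of ADMM**
>
> 1. $x^{[k+1]}=\operatorname{argmin}\{\frac12x^TQx+c^Tx+\frac\rho2\|x-z^{[k]}+u^{[k]}\|^2: Ax=b\}$.
> 2. $z^{[k+1]}=\max\{0,x^{[k+1]}+u^{[k]}\}$.
> 3. $u^{[k+1]}=u^{[k]}+x^{[k+1]}-z^{[k+1]}$.

Let (1) be nondegenerate, with solution $x^*$. Call coordinate $i$ *free* if $x_i^*>0$ and *active* otherwise. Let $P$ be the projector onto the free coordinates, and put $D=2P-I$. Let the columns of $Z$ be an orthonormal basis of $\ker A$, and put

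$$N=Z(I+Z^TQZ/\rho)^{-1}Z^T.$$

Write $e$ for the error in $z+u$. Near the solution the errors in $z$ and $u$ are $Pe$ and $(I-P)e$. Hence $e^{[k+1]}=Me^{[k]}$, where

$$M=ND+I-P=\tfrac12(I+T),\qquad T=(2N-I)D. \tag{2}$$

The matrix studied in [4] is $DMD$. By [4, section 6], every run eventually obeys this recurrence, and $\sigma(M)<1$. Relaxation with parameter $\alpha\in(0,2)$ replaces $M$ by $I-\alpha(I-M)$ [4, section 7]. Unless stated otherwise, $\alpha=1$. The *gap* and the *rate* are

$$\delta=1-\sigma(M),\qquad R=-\log\sigma(M).$$

Formula (2) also makes sense for complex $\rho$.

**Lemma 1.** *On the half-plane $\operatorname{Re}\rho>0$ the following hold.*

*a. $T(\rho)$ is holomorphic and $\|T(\rho)\|\le1$.*

*b. If $T(\rho)e=\mu e$ with $|\mu|=1$ for one $\rho$, then the same equation holds for all $\rho$.*

*c. Either $M(\rho)=0$ for all $\rho$, or $0<\sigma(M(\rho))<1$ for all $\rho$.*

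**Proof:** The matrix $2N-I$ has an orthonormal eigenbasis that does not depend on $\rho$. Its eigenvalues are $-1$ on the range of $A^T$, and $(\rho-q)/(\rho+q)$ for each eigenvalue $q\ge0$ of $Z^TQZ$. This gives (a).

The eigenvalues with $q>0$ have modulus less than 1. If $\|Te\|=\|e\|$, then $De$ has no component along their eigenvectors, so $Te$ does not depend on $\rho$. This gives (b).

If $\sigma(M)=1$, then $T$ has the eigenvalue 1. By (b) it would have this eigenvalue for real $\rho$, which is impossible. If $\sigma(M)=0$, then $T$ is a contraction whose only eigenvalue is $-1$. Hence $T=-I$, and by (b) this holds for all $\rho$. ∎

## 3 A Family of Model Programs

Let $C$ be symmetric positive semidefinite, let $H$ have full column rank, and let $G$ have as many columns as $C$ and $H$. We denote by $\mathcal P(C,G,H)$ the following program in the variables $x=(x_F,x_A)$:

$$\min\ \tfrac12p^TCp+\mathbf 1^Tx_A\quad\text{s.t. } x_F=\mathbf 1+Hp,\quad x_A=Gp,\quad x\ge0. \tag{3}$$

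The vector $p$ only parametrizes the affine constraint set. It is an affine function of $x_F$, so (3) has the form (1). Put

$$W=(H^TH)^{-1/2},\qquad L(\rho)=\begin{pmatrix}WCW/\rho&WG^T\\-GW&0\end{pmatrix}. \tag{4}$$

The next lemma is an explicit case of the proximal point interpretation of ADMM [9].

**Lemma 2.** *Suppose $L(1)$ is nonsingular, as it is when $G$ is invertible. Then (3) is nondegenerate, and $M(\rho)$ is orthogonally similar to $(I+L(\rho))^{-1}\oplus0$, where the zero block may be absent.*

**Proof:** After substituting $Wp$ for $p$, we may assume $H^TH=I$. Nonsingularity gives $\ker C\cap\ker G=\{0\}$ and $\ker G^T=\{0\}$.

The objective is nonnegative on the feasible set and vanishes only when $Cp=0$ and $Gp=0$. So the unique solution is $x_F=\mathbf 1$, $x_A=0$. The multipliers $\eta\ge0$ of the active bounds satisfy $G^T(\mathbf 1-\eta)=0$, so $\eta=\mathbf 1$. Thus (3) is nondegenerate.

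Given the error $(e_F,e_A)$, step 1 of Algorithm 1 chooses $p$ to minimize

$$p^TCp/\rho+\|Hp-e_F\|^2+\|Gp+e_A\|^2.$$

The new error is $(Hp,y)$ with $y=Gp+e_A$. The optimality condition and the definition of $y$ together say that $(I+L)(p,y)=(H^Te_F,e_A)$. ∎

Replacing $(C,G)$ by $(\theta C,\theta G)$ with $\theta>0$ multiplies $L$ by $\theta$. The rate becomes $R_\theta=\min_s\log|1+\theta s|$, where $s$ ranges over the eigenvalues of $L$. Therefore

$$R_\theta/\theta\longrightarrow a(L)\qquad(\theta\to0), \tag{5}$$

uniformly over bounded sets of matrices $L$.

Let $\Omega_\ell$ be the $\ell\times\ell$ skew-symmetric matrix with ones above the diagonal. The triangular matrix $\Omega_\ell+\mathbf 1\mathbf 1^T$ is the extremal matrix of [7].

**Lemma 3.**

*a. For $g\ge0$, the eigenvalues of $\Omega_\ell+g\mathbf 1\mathbf 1^T$ are*

$$s=\frac{1-\mu}{1+\mu},\qquad\text{where } \mu^\ell=(-1)^\ell\,\frac{g-1}{g+1}. \tag{6}$$

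*For $g=1$ they all equal 1.*

*b. For $\ell\ge2$ there are a vector $q$ and a matrix $G_0$ such that the matrix $L(\rho)$ of $\mathcal P(qq^T,G_0,I)$ is orthogonally similar to $\Omega_\ell+\mathbf 1\mathbf 1^T/\rho$. For even $\ell$ we may take*

$$G_0=\operatorname{Diag}(\omega_1,\dots,\omega_{\ell/2}),\qquad \omega_j=\tan\frac{(2j-1)\pi}{2\ell}.$$

**Proof:**

a. The characteristic polynomial is affine in $g$, and the matrix is triangular for $g=\pm1$. So the polynomial is $\frac12[(1+g)(s-1)^\ell+(1-g)(s+1)^\ell]$, whose roots are (6).

b. Let $\Pi$ reverse the order of the coordinates. Then $\Pi\Omega_\ell\Pi=-\Omega_\ell$ and $\Pi\mathbf 1=\mathbf 1$. In orthonormal bases of the $+1$ and $-1$ eigenspaces of $\Pi$, the matrix therefore has the form (4). For even $\ell$, the singular value decomposition gives bases in which $G_0$ is diagonal. Its entries are read off from (6) with $g=0$. ∎

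## 4 Bounds Versus Slack Variables

Add to (1) the bounds $Ex\le\bar x$, where $E$ consists of distinct rows of the identity and $\bar x>0$. Assume that the resulting program is nondegenerate. ADMM can be applied in two ways.

- The *box form* replaces step 2 of Algorithm 1 by the projection onto the box. Its final matrix $M$ is still given by (2), where a coordinate at either bound counts as active.
- The *slack form* adds variables $x_s\ge0$ and equations $Ex+x_s=\bar x$, and runs Algorithm 1. This program is also nondegenerate. We mark its quantities with a tilde.

We compare the two forms through $\chi=\|(I-M)^{-1}\|$. Note that $\chi\ge1$.

**Lemma 4.** *We have $1/(2\chi^2)\le\delta\le\sqrt2\,n/\chi$. For an LP, $1-\sigma(M)^2=1/\chi^2$.*

**Proof:** By (2),

$$\|Me\|^2+\|(I-M)e\|^2=\tfrac12(\|e\|^2+\|Te\|^2)\le\|e\|^2.$$

So $\sigma(M)^2\le\|M\|^2\le1-\chi^{-2}$, which gives the lower bound. For an LP, $T$ is orthogonal and $M$ is normal, and all these inequalities are equalities.

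For the upper bound we follow [7]. The matrix $I-M$ has a positive semidefinite Hermitian part, and hence so does its inverse. Let $(b_{ij})$ be a Schur form of the inverse. Then $|b_{ii}|\le1/\delta$. The $2\times2$ principal minors of the Hermitian part give

$$|b_{ij}|^2\le4\operatorname{Re}b_{ii}\operatorname{Re}b_{jj}\le4/\delta^2\qquad(i<j).$$

Summing the squares of the entries gives $\chi^2\le2n^2/\delta^2$. ∎

**Theorem 5.** *For a nondegenerate program with $n$ variables, the box and slack forms with the same penalty satisfy*

$$\tilde\delta\ge\frac{\delta^2}{100n^2},\qquad \delta\ge\frac{\tilde\delta^2}{16n^2}.$$

*For an LP,*

$$\frac1{25}\le\frac{1-\sigma(\tilde M)^2}{1-\sigma(M)^2}\le1.$$

**Proof:** The slack form has at most $2n$ variables. By Lemma 4 it is enough to prove $\chi\le\tilde\chi\le5\chi$.

a. If $x_i^*$ is at its upper bound, replace $x_i$ by its distance to that bound. In the box form this reflects one coordinate. In the slack form it exchanges $x_i$ with its slack, and the objective is unchanged on the affine constraint set. Both changes are orthogonal similarities of the final matrix. So we may assume that all slacks are free.

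b. By (2), $r=(I-M)e$ holds exactly when $\xi=Pe-r$ equals $NDe$. By the definition of $N$, this means

$$A\xi=0,\qquad Q\xi/\rho+(I-P)e-r\in\operatorname{range}A^T. \tag{7}$$

c. Let $(r,r_s)=(I-\tilde M)(e,e_s)$ and $\xi=Pe-r$. Condition (7) for the slack form gives

$$A\xi=0,\qquad E\xi+e_s-r_s=0,\qquad Q\xi/\rho+(I-P)e-r+E^Tr_s\in\operatorname{range}A^T.$$

Hence $e-DE^Tr_s$ and $r-PE^Tr_s$ satisfy (7) for the box form, with the same $\xi$. We obtain

$$e=(I-M)^{-1}(r-PE^Tr_s)+DE^Tr_s,\qquad e_s=r_s+Er-EPe.$$

d. Taking $r_s=0$ shows that $\tilde\chi\ge\chi$. If $\|(r,r_s)\|=1$, then $\|e\|\le\sqrt2\chi+1$, and so

$$\|(e,e_s)\|\le\sqrt2\|e\|+\sqrt2\le2\chi+2\sqrt2\le5\chi.\qquad∎$$

Both the square and the factor $n^2$ are necessary, even if the slower form may be retuned.

**Theorem 6.** *Let $n\ge41$ and $0<\delta_0\le1/2$. There is a nondegenerate QP with $n$ variables, with $Q$ of rank one and with a single upper bound, implied by the other constraints, such that:*

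- *the box form has gap $\delta_0$ at $\rho=\alpha=1$;*
- *the slack form has gap at most $512\,\delta_0^2/n^2$ for every $\rho>0$ and every $\alpha\in(0,2)$.*

*There is another such QP with the roles of the two forms exchanged.*

**Proof:**

a. *Parameters.* Let $\ell\ge40$ be the even number among $n-1$ and $n-2$. Take $q$ and the diagonal matrix $G_0$ from Lemma 3. Put

$$\theta=\frac{\delta_0}{1-\delta_0}\le2\delta_0,\qquad m=(\omega_5/\omega_4)^2.$$

With $\phi=\pi/(2\ell)$ we have $\cos9\phi>0.938$. Hence $7\phi\le\omega_4<\omega_5\le9\phi/0.938$. Since $\ell\ge20n/21$, it follows that $1<m<2$ and $\omega_5\le16/n$.

b. *The bound.* For $j\in\{4,5\}$, form $H_j$ from the identity of order $\ell/2$ by replacing row $j$ with two multiples of that row, with factors $-\sqrt{m-1}$ and $\sqrt{2-m}$. If $\ell=n-2$, also append a zero row. Then $H_j^TH_j=I$.

If $G$ is positive diagonal, then $\mathcal P(C,G,H_j)$ is nondegenerate and has $n$ variables. Its constraints force $p\ge0$, so the variable $1-\sqrt{m-1}\,p_j$ is at most 1. We impose on this variable the redundant upper bound 2.

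In the box form, $M$ is unchanged and is described by Lemma 2 with $W=I$. The slack equals $1+\sqrt{m-1}\,p_j$. So the slack form is again a program (3), with one more row in $H$. For it, $W$ is the matrix $W_j$ obtained from the identity by putting $m^{-1/2}$ in position $(j,j)$.

c. *A slow eigenvalue.* Suppose that $C$ has rank one and that $GW$ is diagonal, with fourth and fifth entries both equal to $\omega\le\theta\omega_5$. Choose $p\ne0$, supported on these two coordinates, with $CWp=0$. Then $(p,ip)$ is an eigenvector of $L(\rho)$ with eigenvalue $i\omega$, for every $\rho$. The relaxed iteration has a corresponding eigenvalue $\lambda$ with

$$|\lambda|^2=\left|1-\alpha+\frac{\alpha}{1+i\omega}\right|^2=\frac{1+(1-\alpha)^2\omega^2}{1+\omega^2}\ge\frac1{1+\omega^2}.$$

The gap is therefore at most $\omega^2/2\le512\,\delta_0^2/n^2$.

d. *The first program.* Take $\mathcal P(\theta qq^T,\theta G_0,H_5)$. In the box form all eigenvalues of $L(1)$ equal $\theta$, by Lemma 3. So the gap is $1-1/(1+\theta)=\delta_0$. In the slack form the fifth diagonal entry of $\theta G_0W_5$ is $\theta\omega_5/\sqrt m=\theta\omega_4$, and (c) applies.

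e. *The second program.* Take $\mathcal P(\theta W_4^{-1}qq^TW_4^{-1},\theta G_0W_4^{-1},H_4)$. Its slack form has the same matrix $L$ as the box form in (d). In its box form the fourth diagonal entry of $G$ is $\theta\omega_4\sqrt m=\theta\omega_5$, and (c) applies. ∎

The separation also shows in pass counts. Let $\delta_0=1/2$. In the fast form, $M$ is orthogonally similar to $\frac12(I+T_0)\oplus0$, where $T_0$ is a contraction with $T_0^\ell=0$. Hoeffding's inequality gives

$$\|M^k\|\le2^{-k}\sum_{j<\ell}\binom kj\le e^{-k/8}\qquad(k\ge4\ell).$$

Near the solution, the fast form thus reduces every error by a factor $\varepsilon$ in $O(n+\log(1/\varepsilon))$ passes. From its worst nearby starting point, the slow form needs at least a constant times $n^2\log(1/\varepsilon)$ passes.

## 5 Dependence on the Penalty

Throughout this section, (1) is nondegenerate and $M\neq0$. By Lemma 1, $0<R(\rho)<\infty$ for $\operatorname{Re}\rho>0$.

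### 5.1 Two Values of the Penalty

**Theorem 7.** *Let $\rho_0,\rho_1>0$ differ by a factor $t>1$, and put $d=(t-1)/(t+1)$. Every nondegenerate QP with $n$ variables and $M\ne0$ satisfies*

$$\frac{R(\rho_0)}{R(\rho_1)}\le\frac{1+d^{1/n}}{1-d^{1/n}}=\coth\left(\frac{\operatorname{arcoth}t}{n}\right). \tag{8}$$

*For every $n\ge2$ and $t>1$ the constant is best possible, even when $Q$ has rank one.*

**Proof:** Step (b) is the argument of [3, 12, 17].

a. The function $h(\mu)=-\log|(1+\mu)/2|$ is positive and harmonic in the unit disk, and $R(\rho)$ is its minimum over the spectrum of $T(\rho)$. Let $\mu$ attain this minimum at $\rho_1$. If $|\mu|=1$, Lemma 1(b) gives $R(\rho_0)\le R(\rho_1)$. So assume $|\mu|<1$.

b. An eigenvector of a contraction with a unimodular eigenvalue is also an eigenvector of the adjoint. The span of these eigenvectors therefore reduces $T(\rho)$, and by Lemma 1(b) it does not depend on $\rho$. Let $T_0(\rho)$ be the restriction to its orthogonal complement. Let $\mu_1,\dots,\mu_m$, with $m\le n$, be the eigenvalues of $T_0(\rho_0)$. They lie in the open disk. Put

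$$\beta(\zeta)=\prod_{j=1}^m\frac{\zeta-\mu_j}{1-\bar\mu_j\zeta}.$$

The function $\beta(T_0(\rho))$ is holomorphic in the half-plane. It has norm at most 1 by von Neumann's inequality, and it vanishes at $\rho_0$ by the Cayley–Hamilton theorem. The Schwarz lemma gives

$$|\beta(\mu)|\le\|\beta(T_0(\rho_1))\|\le\frac{|\rho_1-\rho_0|}{\rho_1+\rho_0}=d.$$

c. Some factor of $\beta(\mu)$, say the $j$-th, has modulus at most $d^{1/m}\le d^{1/n}$. By Harnack's inequality,

$$R(\rho_0)\le h(\mu_j)\le\frac{1+d^{1/n}}{1-d^{1/n}}\,h(\mu).$$

This proves (8).

d. For sharpness, take $\mathcal P(\theta qq^T,\theta G_0,I)$ from Lemma 3 with $\ell=n$. Let $\rho_0=1$. Let $\rho_1=t$ for odd $n$ and $\rho_1=1/t$ for even $n$. Then $R(\rho_0)=\log(1+\theta)$. At $\rho_1$, equation (6) reads $\mu^n=d$. So $R(\rho_1)\le\log(1+\theta s)$ with $s=(1-d^{1/n})/(1+d^{1/n})$. Now let $\theta\to0$. ∎

### 5.2 The Possible Rate Functions

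For fixed $t$, the constant in (8) grows linearly with $n$. We now describe the restrictions that hold in all dimensions. For $\rho>0$ and $\operatorname{Re}\zeta>0$, let

$$K(\rho,\zeta)=\log\left|\frac{\rho+\zeta}{\rho-\zeta}\right|.$$

This is the Green function of the right half-plane. By a *potential* we mean a finite continuous function on $(0,\infty)$ of the form

$$U(\rho)=\int_{(0,\infty)}K(\rho,s)\,d\nu(s),$$

where $\nu$ is a positive measure. Let $\mathcal R$ be the closure, under locally uniform convergence on $(0,\infty)$, of the positive multiples of rate functions $R$.

**Lemma 8.** *The following functions of $\rho$ belong to $\mathcal R$:*

*a. $a(C/\rho+iY)$, for $C$ real symmetric positive semidefinite and $Y$ Hermitian;*

*b. $\sum_{j=1}^mK(\rho,\zeta_j)$, for nonreal $\zeta_j$ with positive real parts.*

**Proof:** The determinants below converge locally uniformly in $(s,\rho)$. By Hurwitz's theorem, the corresponding eigenvalues converge locally uniformly in $\rho$.

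a. First let $Y$ be real, of order $r$. For large $\omega$, apply Lemma 2 and (5) to $\mathcal P(2C,\omega I+Y,I)$. This shows that $a(L(\cdot))\in\mathcal R$. The unitary matrix $V=2^{-1/2}\begin{pmatrix}I&I\\iI&-iI\end{pmatrix}$ gives

$$V^*LV=\begin{pmatrix}C/\rho+iY+i\omega I&C/\rho\\C/\rho&C/\rho-iY-i\omega I\end{pmatrix}.$$

Hence, as $\omega\to\infty$,

$$(-2i\omega)^{-r}\det(L-(i\omega+s)I)\longrightarrow\det(C/\rho+iY-sI).$$

So $r$ eigenvalues of $L$ have the form $i\omega+s+o(1)$, where $s$ runs over the eigenvalues of $C/\rho+iY$. The other $r$ are their conjugates. Thus $a(L)\to a(C/\rho+iY)$.

For complex $Y$, apply the real case to $C\oplus C$ and $\begin{pmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\\operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix}$. Conjugation by $V$ splits the resulting matrix into $C/\rho+iY$ and its transpose, which have the same eigenvalues.

b. Put $w=1/\rho$ and $w_j=1/\zeta_j$, so that $K(w,w_j)=K(\rho,\zeta_j)$. Write $S(\rho)=\sum_jK(\rho,\zeta_j)$, and define

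$$B(w)=\prod_{j=1}^m\frac{(w-w_j)(w-\bar w_j)}{(w+w_j)(w+\bar w_j)},\qquad g=\frac{1-B}{1+B}.$$

For $w>0$ we have $B(w)=e^{-2S(\rho)}\in(0,1)$.

The rational function $g$ vanishes at infinity. Its real part is positive in the right half-plane and negative in the left half-plane. So its poles are imaginary and simple, with positive residues, as in [10]. Hence $g(w)=f^T(wI+iY)^{-1}f$ for a real vector $f$ and a real diagonal matrix $Y$.

For odd $\ell$ and $\kappa>0$, put

$$X_\kappa(w)=\begin{pmatrix}\Omega_\ell&\kappa\mathbf 1f^T\\-\kappa f\mathbf 1^T&\kappa^2(wI+iY)\end{pmatrix}.$$

This is $w$ times a real positive semidefinite matrix, plus a skew-Hermitian matrix. By (a), $a(X_\kappa(1/\rho))\in\mathcal R$.

The Schur complement of the lower right block in $X_\kappa-sI$ is

$$\Omega_\ell+g(w-s/\kappa^2)\mathbf 1\mathbf 1^T-sI.$$

As $\kappa\to\infty$, therefore, $\ell$ eigenvalues of $X_\kappa$ tend to those of $\Omega_\ell+g(w)\mathbf 1\mathbf 1^T$. The real parts of the others tend to $+\infty$, because $X_\kappa/\kappa^2\to0\oplus(wI+iY)$.

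By (6), the limiting eigenvalues are $(1-\mu)/(1+\mu)$ with $\mu^\ell=B(w)$. Their real parts are $(1-|\mu|^2)/|1+\mu|^2$. The smallest occurs at the positive root $\mu$ and equals $\tanh(S/\ell)$. Hence $\ell\tanh(S/\ell)\in\mathcal R$, and letting $\ell\to\infty$ gives $S\in\mathcal R$. ∎

**Theorem 9.** *The rate $R$ of a nondegenerate QP with $M\ne0$ is a potential. Conversely, let $U$ be a potential, $J\subset(0,\infty)$ a compact interval and $\varepsilon>0$. Then there are a nondegenerate QP with $Q$ positive definite and a constant $\gamma>0$ such that $|\gamma R-U|<\varepsilon$ on $J$.*

**Proof:**

a. Vesentini's theorem [21] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. By Lemma 1, $R$ is thus positive and superharmonic in the right half-plane. By the theorems of Riesz and Herglotz [1], such a function is the sum of a Green potential, a Poisson integral and a nonnegative multiple of $\operatorname{Re}\rho$. For real $\rho$ this reads

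$$R(\rho)=\int_{\operatorname{Re}\zeta>0}K(\rho,\zeta)\,d\nu_1(\zeta)+\int_{\mathbb R}\frac{\rho}{\rho^2+y^2}\,d\nu_2(y)+c_0\rho, \tag{9}$$

with positive measures $\nu_1,\nu_2$ and $c_0\ge0$.

b. The coefficients $c_j(\rho)$, $j\ge1$, of $\lambda^{n-j}$ in $\det(\lambda I-M)$ are rational in $\rho$, and they do not all vanish identically. Since $|c_j|\le\binom nj\sigma(M)^j$, we get $R(\rho)=O(|\log\rho|)$ as $\rho\to0$ and as $\rho\to\infty$. Hence $c_0=0$ and $\nu_2(\{0\})=0$.

c. Fix $\rho>0$. In the open first quadrant, $K(\rho,\cdot)$ is the real part of a holomorphic function with bounded imaginary part. It is therefore the Poisson integral of its boundary values, which vanish on the imaginary axis. Using the map $\zeta\mapsto\zeta^2$ and symmetry under conjugation, we get for nonreal $\zeta$

$$K(\rho,\zeta)=\frac2\pi\int_0^\infty K(\rho,s)\,\frac{s\,|\operatorname{Im}\zeta^2|}{|s^2-\zeta^2|^2}\,ds. \tag{10}$$

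Put $\zeta=\eta+iy$ with $y\ne0$, divide by $2\eta$, and let $\eta\to0$. Dominated convergence gives

$$\frac\rho{\rho^2+y^2}=\frac2\pi\int_0^\infty K(\rho,s)\,\frac{s|y|}{(s^2+y^2)^2}\,ds.$$

Substituting both formulas in (9) and applying Tonelli's theorem shows that the continuous function $R$ is a potential.

d. For the converse, let $\nu$ be the measure of $U$. It is finite on compact sets, because $U$ is finite. Put

$$U_j(\rho)=\int_{[1/j,\,j]}K(\rho,se^{i/j})\,d\nu(s).$$

Repeating points in Lemma 8(b), scaling, and taking limits shows that $\mathcal R$ contains those sums with arbitrary positive weights. Riemann sums then give $U_j\in\mathcal R$. As $\phi$ decreases from $\pi/2$ to 0, $K(\rho,se^{i\phi})$ increases to $K(\rho,s)$. So $U_j$ increases to $U$. By Dini's theorem the convergence is locally uniform, and $U\in\mathcal R$.

e. Finally, add $\frac\eta2\|x-x^*\|^2$ to the objective of the approximating QP. This makes $Q$ positive definite and preserves the solution and its multipliers. As $\eta\to0$, the change in $R$ tends to zero uniformly on $J$. ∎

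The constant rate of an LP corresponds to $d\nu$ proportional to $ds/s$. For a QP the rate can have many high peaks, but they must be very narrow.

**Corollary 10.** *Let $\Gamma>0$.*

*a. For any $0<\rho_0<\rho_1<\dots<\rho_{2m}$ there is a nondegenerate, strictly convex QP with $R(\rho_j)>\Gamma R(\rho_l)$ for all odd $j$ and even $l$.*

*b. For every nondegenerate QP with $M\ne0$ and every $\rho_0>0$, the set of $\tau\in[-1,1]$ with $R(\rho_0e^\tau)\ge\Gamma R(\rho_0)$ has measure at most $6e^{-\Gamma/8}$.*

**Proof:**

a. By (10), $\sum_{j\text{ odd}}K(\rho,\rho_je^{i\phi})$ is a potential. As $\phi\to0$, it tends to infinity at the odd points and stays bounded at the even points. Apply Theorem 9.

b. Let $\psi(\tau)=\log\coth(|\tau|/2)$, so that $K(\rho_0e^\tau,\rho_0e^y)=\psi(\tau-y)$. By Theorem 9, $R(\rho_0e^\tau)/R(\rho_0)$ is an average of $\psi(\tau-y)/\psi(y)$ under a probability measure on $y\ne0$ that does not depend on $\tau$. By the inequalities of Jensen and Markov, it suffices to show that

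$$\int_{-1}^1\exp\left(\frac{\psi(\tau-y)}{8\psi(y)}\right)d\tau\le6\qquad(y\ne0).$$

If $|y|\le2$, then $\psi(y)>1/4$, and the integral is at most

$$\int_{-1}^1\sqrt{\coth(|\tau|/2)}\,d\tau\le\int_{-1}^1\tfrac32|\tau|^{-1/2}d\tau=6.$$

If $|y|>2$, use $2e^{-r}\le\psi(r)\le2.2e^{-r}$ for $r\ge1$. This gives $\psi(\tau-y)<3\psi(y)$, and the integral is at most $2e^{3/8}<6$. ∎

## 6 Separate Penalties

Now give a subset of the variables the penalty $m$, and give the others the penalty 1. This is equivalent to multiplying the chosen variables by $\sqrt m$ and running Algorithm 1 with $\rho=1$. The restrictions of Theorem 9 then disappear.

**Theorem 11.** *Let $h$ be positive and continuous on a compact interval $J\subset(0,\infty)$, and let $\varepsilon>0$. There are a nondegenerate QP, a subset of its variables and a constant $\gamma>0$ such that the rate $R(m)$ satisfies $|\gamma R(m)-h(m)|<\varepsilon$ on $J$.*

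**Proof:**

a. Fix $m_0\in J$ and a small $\eta\ge0$. Take

$$G=\operatorname{Diag}(\sqrt{m_0},1),\qquad C=\mathbf 1\mathbf 1^T+2\eta G^2,\qquad H=I,$$

and give the first free variable the penalty $m$. Then $L$ is given by (4) with $\rho=1$ and $W=\operatorname{Diag}(m^{-1/2},1)$. Write $a_\eta(m)=a(L)$.

An eigenvalue $s$ of $L$ is nonzero and satisfies $(s^2I-sWCW+(GW)^2)p=0$ for some unit vector $p$. Hence $s^2-\beta s+\kappa=0$, where

$$\kappa=\|GWp\|^2\ge\min(1,m_0/m),\qquad\beta=p^*WCWp\ge2\eta\kappa.$$

b. Let $\eta>0$ be so small that $\eta<1$ and $\|WCW\|\le1/\eta$ on $J$. A nonreal $s$ has real part $\beta/2\ge\eta\kappa$. A real $s$ satisfies $s\ge\kappa/\beta\ge\eta\kappa$. Thus

$$a_\eta(m)\ge\eta\min(1,m_0/m).$$

At $m=m_0$, a vector $p$ orthogonal to $W\mathbf 1$ gives the roots of $s^2-2\eta s+1$. So $a_\eta(m_0)=\eta$.

c. Let $\eta=0$ and $m\ne m_0$. All eigenvalues have nonnegative real part. An imaginary eigenvalue requires $\beta=0$, that is, $\mathbf 1^TWp=0$. Then $p$ is an eigenvector of $(GW)^2$, and so it is a multiple of a coordinate vector. This contradicts $\mathbf 1^TWp=0$. Hence $a_0(m)>0$.

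d. Put $F=h(m_0)a_\eta/\eta$, so that $F(m_0)=h(m_0)$. For small $\eta$ we have $F>h-\varepsilon/2$ on $J$. Near $m_0$ this follows from (b). Elsewhere it follows from (c) and the uniform convergence $a_\eta\to a_0$. By continuity, $F<h+\varepsilon/2$ in a neighborhood of $m_0$.

Cover $J$ by finitely many of these neighborhoods. Multiply each corresponding pair $(C,G)$ by its factor $h(m_0)/\eta$, and take the direct sum of the programs. For the sum, $a(L)$ is the minimum of the functions $F$, which is within $\varepsilon/2$ of $h$. Now apply (5). ∎

## 7 Examples

**Example 1.** The squaring of the gap already occurs with four variables. For small $\theta>0$, consider

$$\min\ \tfrac\theta2(x_1+x_2-2)^2+x_3+x_4\quad\text{s.t. }\theta x_1+x_3=\theta,\quad\theta x_2+x_4=\theta,\quad x\ge0.$$

This is $\mathcal P(\theta\mathbf 1\mathbf 1^T,\theta I,-I)$. The bounds $x_1\le2$ and $x_2\le2$ are redundant.

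With no slacks, $L$ has the eigenvalue $i\theta$, so the gap is at most $\theta^2/2$ for every $\rho$.

With a slack for $x_1\le2$, the eigenvalues of $L(1)/\theta$ are the roots of $2s^4-3s^3+3s^2-2s+1$. By the Routh–Hurwitz criterion they have positive real parts. By (5), the gap at $\rho=1$ is then of order $\theta$.

With slacks for both bounds, $L$ has the eigenvalue $i\theta/\sqrt2$, and the gap is at most $\theta^2/4$ for every $\rho$. So the first redundant slack speeds ADMM up by a factor of order at least $1/\theta$, and the second removes the gain.

**Example 2.** Take the program of Lemma 3(b) with $n=\ell$ odd. By (6), for $\rho\ge1$,

$$\sigma(M(\rho))=\frac12\left(1+\Big(\frac{\rho-1}{\rho+1}\Big)^{1/n}\right).$$

For $n=1001$ this equals $0.5$ at $\rho=1$ and is about $0.9974$ at $\rho=1.01$. The matrix is far from normal, so this jump in the asymptotic rate should not be read as an equal jump in pass counts at moderate accuracy.

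## 8 Conclusions

For a nondegenerate LP, the final regime of ADMM does not depend on the penalty [4], and slack variables change its gap by at most a constant factor. Neither property extends to QPs. Slack variables can reduce a gap $\delta$ to order $\delta^2/n^2$, and no further. The effect of changing the penalty is bounded by the sharp constant in (8), and up to scaling and limits the possible rate functions are the Green potentials.

Our constructions use exact coincidences among eigenvalues, so they describe worst cases and may not be typical. We have not optimized the constants in Theorems 5 and 6, and the approximations in Theorems 9 and 11 come with no bound on the number of variables. We have also not compared the box and slack forms during the regimes that precede the final one.
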